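\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\hq}{\hat q}
\newcommand{\bq}{\bar q}
\newcommand{\bI}{\bar I}
\newcommand{\one}{\mathbf{1}}
\newcommand{\aS}{\alpha_{\mathrm S}}
\newcommand{\aG}{\alpha_{\mathrm G}}
\newcommand{\uff}{u_{\mathrm{ff}}}
\newcommand{\qbd}{\hat q_{\mathrm{B/D}}}
\newcommand{\obd}{\hat\omega^{\mathrm B}_{\mathrm{B/D}}}
\newcommand{\odd}{\hat\omega^{\mathrm D}_{\mathrm{D/I}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Global Exponential Stability and Optimal Reference-Independent Rates for Dual Quaternion Based PD+ Tracking Control}
\author{Claude}
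\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global exponential stability is proved for position and attitude tracking of a fully actuated rigid body with known mass and inertia. The constants depend neither on the initial error nor on the reference, whose velocity need only be continuously differentiable and may be unbounded. The gains $k_p,k_d>0$ are arbitrary. The controllers are PD+ laws: velocity enters only through linear damping with gain $k_d$, and the only memory is the sign of the dual quaternion. The best convergence rate in this class is then determined for every body. With $J$ the $6\times6$ mass--inertia matrix, the optimal semi-global rate is $\aS=k_d\tr(J^{-1})/12$. One law attains it for all initial errors and references, and no PD+ law exceeds it even locally. Under a growth condition on the feedback, the supremum of the global rates is $\min\{\aS,\,k_d/(2m),\,k_d/\bI_M\}$, where $m$ is the mass and $\bI_M$ the largest principal moment. Global Input-to-State Stability with respect to force, torque and velocity measurement errors is also proved, with a linear gain independent of the reference. These results correct and strengthen the semi-global theorem of Zinage, Arjun Ram, Akella and Bakolas.
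\end{abstract}

\section{Nomenclature}

\begin{tabular}{@{}l@{\quad=\quad}l@{}}
B, D, I & Body, desired and inertial frames\\
$\qbd,\ \obd$ & Pose error and dual velocity error\\
$h,\ \hq$ & Sign variable in $\{-1,1\}$ and signed pose error $h\qbd$\\
$q=(\bq,q_4),\ r$ & Attitude part of $\hq$ and position error in the B-frame\\
$\xi=(v,\omega),\ u=(f,\tau)$ & Linear and angular velocity errors; force and torque\\
$m,\ \bI,\ \bI_M$ & Mass, inertia matrix and largest principal moment\\
$J,\ J_m,\ J_M$ & $\diag(mI_3,\bI)$ and its smallest and largest eigenvalues\\
$\bx,\ \mathcal B_R$ & Tracking error $(\hq-\one,\xi)$ and the ball $\{\|\bx\|\le R\}$\\
$I_n,\ |\cdot|$ & Identity matrix of size $n$ and Euclidean norm
\end{tabular}

\section{Introduction}

A servicing spacecraft that approaches a tumbling satellite must follow a frame that both translates and spins. Its designer needs to know from how far the controller converges, how fast it does so, and whether the answers change when the target moves faster than expected. Dual quaternions describe the position and attitude errors by a single object. They lead naturally to proportional-derivative laws with feedforward (PD+ laws), in which the measured velocity is used only in a constant damping term.

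Filipe and Tsiotras \cite{FT} gave such a law with an asymptotic convergence guarantee. For attitude alone, Arjun Ram and Akella \cite{AA} proved uniform exponential stability of a PD+ law in modified Rodrigues parameters. Zinage, Arjun Ram, Akella and Bakolas \cite{Z} proposed a normalized dual quaternion law and stated Semi-Global Exponential Stability (SGES) for all positive gains. Their rate is below $k_d/(2J_M)$. It tends to zero as the radius $R$ of initial errors or the bound on the reference velocity grows, and their overshoot bound is exponential in $R^2$.

Continuous time-invariant feedback cannot stabilize an attitude globally \cite{BB}. Mayhew, Sanfelice and Teel \cite{MST} overcame this by switching the sign of the quaternion with hysteresis, and globally asymptotically stable dual quaternion versions followed \cite{Kus,Mal}. Hybrid laws for global exponential attitude tracking appear in \cite{Lee,BAT,Mar}. The tracking design of \cite{BAT} first cancels the gyroscopic terms. This removes the reference from the error dynamics, but it passes the measured velocity through gains that grow with the speed of the body. Finite-time pose tracking is possible with nonsmooth feedback \cite{Gui}. With constant damping, Wang and Tayebi \cite{WT} proved global asymptotic and semi-global exponential stability on $SO(3)$ for all positive gains and bounded references, and extended their design to $SE(3)$. We know of no earlier PD+ pose tracking law with a global exponential estimate that is uniform over all references, and of no determination of the best rate of this class.

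In this work we obtain both. The body is fully actuated, its mass and inertia are known, the reference velocity is any $C^1$ function of time, and $k_p,k_d>0$ are arbitrary. Put
\begin{equation}\label{eq:rates}
\alpha_0=\min\Big\{\frac{k_d}{2m},\frac{k_d}{3\bI_M}\Big\},\qquad
\aS=\frac{k_d}{12}\tr(J^{-1}),\qquad
\aG=\min\Big\{\aS,\frac{k_d}{2m},\frac{k_d}{\bI_M}\Big\}.
\end{equation}
Since $\aS\ge\aG\ge k_d/(2J_M)$, both $\aS$ and $\aG$ exceed every rate stated in \cite{Z}. We prove the following.
\begin{enumerate}
\item A closed-form PD+ law with a sign switch gives Global Exponential Stability (GES) at rate $\alpha_0$, with an explicit overshoot constant independent of the reference (Theorem~\ref{thm:ges}).
\item For each $0<\alpha<\aG$, a single PD+ law has global rate $\alpha$ and semi-global rate $\aS$, uniformly over all references. The semi-global overshoot is polynomial in $R$ (Theorem~\ref{thm:opt}).
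\item No PD+ law has a local rate above $\aS$. None that meets a growth condition, which our laws and those of \cite{FT,Z} meet, has a global rate above $\aG$ when the reference is at rest (Theorem~\ref{thm:conv}).
\item Our laws give global Input-to-State Stability (ISS) with respect to force, torque and velocity measurement errors, with a gain independent of the reference (Theorem~\ref{thm:iss}).
\end{enumerate}
Optimality always refers to the class in Definition~\ref{def:pd} with $k_d$ fixed. A sharper analysis of the law of \cite{Z} could not give these results. Proposition~\ref{prop:old} shows that its SGES estimate fails for $R\ge2$, that its true rate vanishes for fast references, and that it need not converge for unbounded ones.

The design combines a sliding variable, as in \cite{SL}, with a desired velocity field, as in \cite{LH}, and the hysteresis of \cite{MST}. Evaluating model terms on desired instead of measured velocities goes back to \cite{SH}. Lemma~\ref{lem:matrix} comes from the theory of nonreversible diffusions \cite{HHS,LNP}. Our contribution is a choice of fields for which the Lyapunov derivative is independent of the reference, no switch raises the Lyapunov function, and the decay reaches the upper bounds.

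Section~\ref{sec:prelim} sets up the error dynamics. Section~\ref{sec:design} constructs the controllers and proves stability and optimality. Section~\ref{sec:robust} treats robustness, Section~\ref{sec:results} evaluates the rates for two spacecraft, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Quaternion and Dual Quaternion Algebra}

Quaternions $a=(\bar a,a_4)$ multiply by $ab=(a_4\bar b+b_4\bar a+\bar a\times\bar b,\ a_4b_4-\bar a\cdot\bar b)$, and $a^\star=(-\bar a,a_4)$. Vectors in $\mathbb R^3$ are identified with quaternions of zero scalar part. Dual quaternions have the form $a_r+\epsilon a_d$ with $\epsilon^2=0$. They are conjugated termwise, and their squared norm is $|a_r|^2+|a_d|^2$. A unit dual quaternion is $\hq=q+\epsilon\frac12qr$ with $|q|=1$ and $r\in\mathbb R^3$, and we write
\begin{equation}\label{eq:e}
e^2:=\|\hq-\one\|^2=2(1-q_4)+\tfrac14|r|^2\ \ge\ |\bq|^2+\tfrac14|r|^2 .
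\end{equation}
The elements $\hq$ and $-\hq$ describe the same pose.

We represent a dual velocity $a_\omega+\epsilon a_v$ by $a=(a_v,a_\omega)\in\mathbb R^6$, and a dual force $f+\epsilon\tau$ by $(f,\tau)$. The products written $\hat a\times\hat b$ and $\hat a\times(J\star\hat b^{\mathrm s})$ in \cite{FT,Z} become
\begin{align*}
[a,b]&=(a_\omega\times b_v+a_v\times b_\omega,\ a_\omega\times b_\omega),\\
\Gamma(a,b)&=(m\,a_\omega\times b_v,\ m\,a_v\times b_v+a_\omega\times\bI b_\omega).
\end{align*}
The bracket is antisymmetric, and the scalar triple product gives
\begin{equation}\label{eq:triple}
c\cdot\Gamma(a,b)=[c,a]\cdot Jb,\qquad a,b,c\in\mathbb R^6 .
\end{equation}

\subsection{Tracking error dynamics}

The matrix $\bI$ is positive definite. As for every physical body, its principal moments satisfy $|\bI_j-\bI_k|\le\bI_i$ for distinct $i,j,k$. A \emph{reference} is any motion of the D-frame whose dual velocity $\odd$ is $C^1$ on $[0,\infty)$. No bound is assumed.

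Let $\hq=h\qbd=q+\epsilon\frac12qr$ with $h\in\{-1,1\}$. Let $\xi=(v,\omega)$, $\eta$ and $\eta'$ represent $\obd$, $\hq^\star\odd\hq$ and $\hq^\star\dot{\hat\omega}^{\mathrm D}_{\mathrm{D/I}}\hq$, respectively. While $h$ is constant, the error dynamics of \cite{FT,Z} are
\begin{gather}
\dot r=v-\omega\times r,\qquad \dot{\bq}=\tfrac12(q_4\omega+\bq\times\omega),\qquad \dot q_4=-\tfrac12\bq\cdot\omega,\label{eq:kin}\\
J\dot\xi=u-\Gamma(\xi+\eta,\xi+\eta)-J\eta'-J[\eta,\xi]=u-\uff-\Gamma(\xi,\xi)-G\xi .\label{eq:dyn}
\end{gather}
Here $\uff=(f_{\mathrm{ff}},\tau_{\mathrm{ff}})=J\eta'+\Gamma(\eta,\eta)$ is the usual feedforward term. With $\Omega=\eta_\omega$, the matrix $G$ is given by
\begin{equation}\label{eq:G}
\begin{split}
Ga&=\Gamma(a,\eta)+\Gamma(\eta,a)+J[\eta,a]\\
&=\big(2m\,\Omega\times a_v,\ \ \Omega\times\bI a_\omega+a_\omega\times\bI\Omega+\bI(\Omega\times a_\omega)\big).
\end{split}
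\end{equation}
By \eqref{eq:triple}, $a\cdot Ga=[a,a]\cdot J\eta+[a,\eta]\cdot Ja+[\eta,a]\cdot Ja=0$. Thus $G$ is skew-symmetric.

A \emph{switch} replaces $h$ by $-h$. It changes $q$ to $-q$ and leaves $r,\xi,\eta,\eta'$ unchanged. The tracking error has norm $\|\bx\|^2=e^2+|\xi|^2$, which for $h=1$ is the norm used in \cite{Z}. For either sign, $\bx=0$ means exact tracking.

For a function $Y$ of $\hq$, let $DY$ be the matrix for which $\dot Y=DY\,\xi$ along \eqref{eq:kin}. For scalar $U$, let $\nabla U=(DU)^\top$.

\section{Control Design and Stability Analysis}\label{sec:design}

In this section we define the class of controllers and examine the existing law. We then give our design, prove GES, raise the rate, and show that it cannot be raised further.

\subsection{PD+ Laws}

\begin{definition}[PD+ law]\label{def:pd}
A PD+ law with damping gain $k_d$ assigns to each reference a feedback
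\[
u=\varphi(t,\hq,h)-k_d\xi,\qquad\varphi=(\varphi_f,\varphi_\tau),
\]
and a rule for switching $h$. The function $\varphi$ and its derivative in $\hq$ are continuous on an open set containing the closed-loop trajectories. The rule is arbitrary, except that it makes no switch while $\|\bx\|$ is below some positive threshold.

The law has \emph{regular growth} if the following holds when the reference is at rest. Let $p=qrq^\star$ be the position error in the D-frame. There are a constant $b$ and a continuous function $F(t,p)$, with continuous bounded Jacobian in $p$, such that
\[
|\varphi_\tau|\le b,\qquad |q\varphi_fq^\star-F(t,p)|\le b
\]
along all closed-loop trajectories.
\end{definition}

The function $\varphi$ may be time-varying and nonconservative, may couple position and attitude, and may use future values of the reference.

\begin{definition}[Rates]
Fix a reference and $\alpha>0$. Consider the requirement that solutions exist for all $t\ge t_0\ge0$ and satisfy
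\begin{equation}\label{eq:est}
\|\bx(t)\|\le M\mathrm e^{-\alpha(t-t_0)}\|\bx(t_0)\| .
\end{equation}
We call $\alpha$ a \emph{local rate} if this holds, for some $M$, for all $\bx(t_0)$ in some ball $\mathcal B_R$ with $R>0$. It is a \emph{semi-global rate} if this holds on every $\mathcal B_R$ with $M=M(R)$. It is a \emph{global rate} if one $M$ serves for all initial states.
\end{definition}

The law of \cite{Z} has $h\equiv1$ and is built from
\[
\hq^\star(\hq^{\mathrm s}-\one^{\mathrm s})=\tfrac12r+\epsilon\big(1-q^\star+\tfrac14|r|^2\big),
\]
where the superscript s exchanges the real and dual parts. Only the vector part of this expression is a force and a torque. The applied input is therefore
\begin{equation}\label{eq:old}
u=\uff-k_d\xi-\frac{k_p}{1+e^2}\big(\tfrac12r,\ \bq\big).
\end{equation}
The law of \cite{FT} is the same without the denominator. Both are PD+ laws of regular growth.

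\begin{proposition}\label{prop:old}
Let $k_p,k_d>0$.
\begin{enumerate}
\item[(i)] Under \eqref{eq:old}, $(\hq,\xi)=(-\one,0)$ is an equilibrium in $\mathcal B_2$. No PD+ law with $h\equiv1$ satisfies \eqref{eq:est} on $\mathcal B_2$.
\item[(ii)] If the reference spins about a fixed axis at constant speed $\delta>0$, every local rate of \eqref{eq:old} is at most $k_pk_d/(8m^2\delta^2)$.
\item[(iii)] If the speed is $\delta(t)=\delta_0(1+t)^2$ with $\delta_0$ large, then \eqref{eq:old} has solutions with arbitrarily small initial error that do not converge to zero.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The first claim follows by substitution. For the second we use the topological argument of \cite{BB}. All states with $r=0$ and $\xi=0$ lie in $\mathcal B_2$. On these states, $q(0)\mapsto q(T)$ is a map of $\mathbb S^3$ homotopic to the identity, so it is onto. By \eqref{eq:est} it would omit $-1$ for large $T$.

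(ii) Take the third axis of the D-frame as the spin axis. The set $\{q=1,\ \omega=0,\ r_3=v_3=0\}$ is invariant, and on it $\zeta=r_1+\mathrm ir_2$ obeys
\begin{equation}\label{eq:planar}
m\ddot\zeta+g\dot\zeta+\frac{k_p\zeta}{2+|\zeta|^2/2}=0,\qquad g=k_d+2\mathrm im\delta .
\end{equation}
Let $\lambda_1,\lambda_2$ be the characteristic roots of the linearization, with $|\lambda_1|\ge|\lambda_2|$. Their product is $k_p/(2m)$, so $\lambda_2=\chi\overline{\lambda_1}$ with $\chi=k_p/(2m|\lambda_1|^2)\in(0,1]$. Their sum gives $(1+\chi)\operatorname{Re}\lambda_1=-k_d/m$ and $(1-\chi)\operatorname{Im}\lambda_1=-2\delta$. Hence $|\lambda_1|\ge2\delta$ and $|\operatorname{Re}\lambda_2|\le\chi k_d/m\le k_pk_d/(8m^2\delta^2)$. The claim follows because \eqref{eq:est} passes to the linearization.

(iii) Equation \eqref{eq:planar} still holds. Take $\zeta(0)=\zeta_0\ne0$ and $\dot\zeta(0)=0$. The energy $\frac m2|\dot\zeta|^2+k_p\ln(1+|\zeta|^2/4)$ does not increase, so $|\zeta|\le|\zeta_0|$ and $m|\dot\zeta|^2\le k_p|\zeta_0|^2/2$. For $\psi=\zeta+m\dot\zeta/g$,
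\[
|\dot\psi|\le\frac{k_p|\zeta|}{2|g|}+\frac{m|\dot\zeta|\,|\dot g|}{|g|^2}.
\]
The integrals of $1/|g|$ and $|\dot g|/|g|^2$ over $[0,\infty)$ are at most $1/(2m\delta_0)$. For $\delta_0$ large, independently of $\zeta_0$, we obtain $|\psi(t)|\ge|\zeta_0|/2$ for all $t$. As $|g|\ge k_d$, the error cannot tend to zero.
\end{proof}

\begin{remark}
By (i), the SGES statement of \cite{Z} does not hold for $R\ge2$. Its proof uses a lower bound on $\|\hq^\star(\hq^{\mathrm s}-\one^{\mathrm s})\|$ that includes the scalar part, which no actuator applies. Part (i) also shows that the sign switch cannot be dropped from our theorems.
\end{remark}

\subsection{Control Design}

Let $X(\hq)\in\mathbb R^6$ be a velocity field and $U(\hq)$ a potential, both smooth on $\{q_4>-1\}$. We propose the PD+ law
\begin{equation}\label{eq:law}
u=\uff-k_d\xi-k_p\nabla U+k_dX+J\,DX\,X+\Gamma(X,X)+GX,
\end{equation}
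with the rule
\begin{equation}\label{eq:rule}
\text{switch whenever } q_4\le-\tfrac12 .
\end{equation}
A switch at the initial time reduces $\|\bx\|$, so in the proofs we may assume $q_4(t_0)>-\frac12$. The pose error then stays in $\mathcal C=\{q_4\ge-\frac12\}$. Define
\[
s=\xi-X,\qquad V=\tfrac12s\cdot Js+k_pU,\qquad Q(s)=k_d|s|^2+Js\cdot\big(DX\,s+[s,X]\big).
\]

\begin{lemma}\label{lem:id}
Suppose that the input is \eqref{eq:law} plus a disturbance $d(t)$. Between switches, for every reference,
\begin{equation}\label{eq:id}
\dot V=-Q(s)+k_p\nabla U\cdot X+s\cdot d .
\end{equation}
\end{lemma}

\begin{proof}
We have $\dot X=DX(X+s)$ and $\Gamma(\xi,\xi)-\Gamma(X,X)=\Gamma(s,\xi)+\Gamma(X,s)$. Therefore
\[
J\dot s=-k_ds-k_p\nabla U-J\,DX\,s-\Gamma(s,\xi)-\Gamma(X,s)-Gs+d .
\]
By \eqref{eq:triple}, $s\cdot\Gamma(s,\xi)=0$ and $s\cdot\Gamma(X,s)=[s,X]\cdot Js$. Also $s\cdot Gs=0$. Adding $k_p\dot U=k_p\nabla U\cdot(s+X)$ to $s\cdot J\dot s$ gives \eqref{eq:id}.
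\end{proof}

The reference does not appear in \eqref{eq:id}. We take $d=0$ until Section~\ref{sec:robust}. For a parameter $0<\kappa\le k_d/3$, our basic choice is
\begin{equation}\label{eq:X0}
X_0=\Big(-\frac{k_d}{2m}r,\ \nu\Big),\qquad\nu=-2\kappa\bI^{-1}\bq,\qquad U_0=\frac{|r|^2}4+4\,\frac{1-q_4}{1+q_4}.
\end{equation}
By \eqref{eq:kin}, $\nabla U_0=\big(r/2,\ 4\bq/(1+q_4)^2\big)$, and \eqref{eq:law} reads
\begin{equation}\label{eq:explicit}
\begin{split}
f&=f_{\mathrm{ff}}-k_dv-\Big(\frac{k_p}2+\frac{k_d^2}{4m}\Big)r-k_d\,\Omega\times r,\\
\tau&=\tau_{\mathrm{ff}}-k_d\omega-\frac{4k_p\bq}{(1+q_4)^2}+(k_d-\kappa q_4)\nu+\kappa\,\bq\times\nu\\
&\qquad+\Omega\times\bI\nu+\nu\times\bI\Omega+\bI(\Omega\times\nu).
\end{split}
\end{equation}
With the rule \eqref{eq:rule}, this law has regular growth, with $F$ linear in $p$.

\subsection{Global Exponential Stability Result}

Two lemmas prepare the first theorem. They treat the motion between switches and the switches themselves.

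\begin{lemma}\label{lem:flow}
For $(X,U)=(X_0,U_0)$, the following hold on $\mathcal C$:
\begin{gather}
Q(s)\ge\frac{k_d}2|s_v|^2+(k_d-2\kappa)|s_\omega|^2,\label{eq:Q0}\\
\nabla U_0\cdot X_0\le-\frac{k_d}{m}\,\frac{|r|^2}4-\frac{2\kappa}{\bI_M}\,\frac{4(1-q_4)}{1+q_4},\label{eq:U0}\\
e^2\le U_0\le4e^2,\qquad X_0\cdot JX_0\le k_d^2e^2/J_m .\label{eq:size}
\end{gather}
\end{lemma}

\begin{proof}
Let $\lambda=k_d/(2m)$. From \eqref{eq:kin} and the definition of the bracket,
\begin{align*}
DX_0\,s&=\big(-\lambda s_v+\lambda s_\omega\times r,\ -\kappa\bI^{-1}(q_4s_\omega+\bq\times s_\omega)\big),\\
[s,X_0]&=\big(-\lambda s_\omega\times r+s_v\times\nu,\ s_\omega\times\nu\big).
\end{align*}
The terms containing $r$ cancel in the sum, and so
\[
Q(s)=\frac{k_d}2|s_v|^2+(k_d-\kappa q_4)|s_\omega|^2-2\kappa\,\bq\cdot\bI^{-1}(\bI s_\omega\times s_\omega).
\]
Write $s_\omega=(a_1,a_2,a_3)$ in principal axes. The components of $\bI^{-1}(\bI s_\omega\times s_\omega)$ are $(\bI_j-\bI_k)a_ja_k/\bI_i$ for cyclic $(i,j,k)$. Its squared norm is thus at most $\sum_{j<k}a_j^2a_k^2\le|s_\omega|^4/3$. Since $q_4+2|\bq|/\sqrt3\le\sqrt{7/3}<2$, we obtain \eqref{eq:Q0}.

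Inequality \eqref{eq:U0} follows from $\bq\cdot\bI^{-1}\bq\ge(1-q_4^2)/\bI_M$. The bounds \eqref{eq:size} follow from \eqref{eq:e}, from $1\le2/(1+q_4)\le4$ on $\mathcal C$, and from $2\kappa\le k_d$.
\end{proof}

\begin{lemma}\label{lem:jump}
Suppose that $(X,U)=(X_0,U_0)$ wherever $|q_4|=\frac12$. Then $V$ decreases at every switch after the initial time, also under a locally bounded disturbance. If $\bx$ stays bounded on each bounded part of the interval of existence, then the solution exists for all $t\ge t_0$ and has finitely many switches in each bounded interval.
\end{lemma}

\begin{proof}
At a switch, $q_4$ reaches $-\frac12$ from above. Since $\omega$ is continuous, \eqref{eq:kin} gives $\bq\cdot\omega\ge0$ for the values just before the switch. The switch leaves $s_v$ unchanged and turns $s_\omega=\omega-\nu$ into $\omega+\nu$. It therefore changes $\frac12s\cdot Js$ by
\[
2\,\omega\cdot\bI\nu=-4\kappa\,\bq\cdot\omega\le0 .
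\]
The attitude term of $U_0$ drops from $12$ to $4/3$. Hence $V$ decreases.

Between two switches $q_4$ travels from $\frac12$ to $-\frac12$, which takes time at least $2/\sup|\omega|$. Boundedness of $\bx$ thus excludes both finite escape and accumulation of switches.
\end{proof}

The factor $\bI^{-1}$ in $\nu$ is what makes every switch favorable, although the rule \eqref{eq:rule} uses no velocity information.

\begin{theorem}[Main result 1: GES]\label{thm:ges}
Let $k_p,k_d>0$ and $\kappa=k_d/3$. Under the law \eqref{eq:explicit} with the rule \eqref{eq:rule}, for every reference and every initial state, the solution exists for all $t\ge t_0$ and
\[
\|\bx(t)\|\le M_0\,\mathrm e^{-\alpha_0(t-t_0)}\|\bx(t_0)\| .
\]
Here $\alpha_0$ is given in \eqref{eq:rates}, $M_0=\sqrt{c_2/c_1}$, and
\[
c_1=\min\Big\{\frac{J_m}4,\ \frac{k_pJ_m^2}{J_m^2+2k_d^2}\Big\},\qquad c_2=\max\Big\{J_M,\ 4k_p+\frac{k_d^2}{J_m}\Big\}.
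\]
\end{theorem}

\begin{proof}
We have $\frac12s\cdot Js\le\xi\cdot J\xi+X_0\cdot JX_0$ and $J_m|\xi|^2\le2s\cdot Js+2X_0\cdot JX_0$. With \eqref{eq:size}, these give
\begin{equation}\label{eq:sandwich}
c_1\|\bx\|^2\le V\le c_2\|\bx\|^2 .
\end{equation}
For $\kappa=k_d/3$, Lemma~\ref{lem:flow} gives $Q(s)\ge\alpha_0\,s\cdot Js$ and $\nabla U_0\cdot X_0\le-2\alpha_0U_0$. By Lemma~\ref{lem:id}, $\dot V\le-2\alpha_0V$ between switches. Lemma~\ref{lem:jump} then yields existence for all time and $V(t)\le\mathrm e^{-2\alpha_0(t-t_0)}V(t_0)$. The result follows from \eqref{eq:sandwich}.
\end{proof}

\subsection{Attaining the Optimal Rates}

The damping acts at the six rates given by the eigenvalues of $K:=k_dJ^{-1}$, and Theorem~\ref{thm:ges} is limited by the slowest. To do better, we couple the six degrees of freedom near the target so that they share the damping equally. The required linear algebra is known \cite{HHS,LNP}. We include the construction of \cite{LNP} in the form that we need.

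\begin{lemma}\label{lem:matrix}
There are real $6\times6$ matrices $A_1$ and $P_1=P_1^\top\succ0$ with
\[
A_1+A_1^\top=2(K-\aS I_6),\qquad P_1A_1+A_1^\top P_1=2\aS P_1 .
\]
\end{lemma}

\begin{proof}
The symmetric matrix $E=K-2\aS I_6$ has zero trace. Its quadratic form therefore vanishes at some unit vector, and its compression to the orthogonal complement again has zero trace. By induction, $E$ has zero diagonal in some orthonormal basis. In that basis let $P_1=\diag(1,\dots,6)$, $N_{ii}=0$, and $N_{ij}=2jE_{ij}/(j-i)$ for $i\ne j$. Then $N+N^\top=2E$ and $P_1N+N^\top P_1=0$. Take $A_1=\aS I_6+N$.
\end{proof}

\begin{theorem}[Main result 2: attainment]\label{thm:opt}
Let $k_p,k_d>0$ and $0<\alpha<\aG$. There are a pair $(X,U)$ and a constant $M$, depending only on $J,k_p,k_d,\alpha$, with the following properties. The law \eqref{eq:law}--\eqref{eq:rule} is a PD+ law of regular growth. For every reference and every initial state, the solution exists for all $t\ge t_0$ and satisfies both
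\begin{align}
\|\bx(t)\|&\le M\,\mathrm e^{-\alpha(t-t_0)}\|\bx(t_0)\|,\label{eq:glob}\\
\|\bx(t)\|&\le M\big(1+\|\bx(t_0)\|\big)^{\aS/\alpha-1}\,\mathrm e^{-\aS(t-t_0)}\|\bx(t_0)\|.\label{eq:semi}
\end{align}
\end{theorem}

\begin{proof}
Fix $\alpha'\in(\alpha,\aG)$. Since $\alpha'<k_d/\bI_M$, we can fix $\kappa\in(0,k_d/3]$ with $(k_d-2\kappa)/\bI_M\ge\alpha'$. Since also $\alpha'<k_d/(2m)$, inequality \eqref{eq:Q0} gives
\begin{equation}\label{eq:outer}
Q(s)\ge\alpha'\,s\cdot Js\qquad\text{for the field }X_0 .
\end{equation}
We modify $(X_0,U_0)$ only near $\one$. There we use the coordinates $y=J^{1/2}(r,2\bq)$ and write $w=J^{1/2}s$. From \eqref{eq:kin} and \eqref{eq:X0},
\begin{equation}\label{eq:coord}
Dy=\big(I_6+O(|y|)\big)J^{1/2},\qquad X_0=-J^{-1/2}A_0y,\qquad U_0=y\cdot P_0y+O(|y|^4),
\end{equation}
where $A_0=\diag\big(\frac{k_d}{2m}I_3,\ \kappa\bI^{-1}\big)$ and $P_0=\frac14J^{-1}$. The last remainder is smooth and has gradient $O(|y|^3)$. On $\{q_4>0\}$, the quantities $|y|$ and $e$ are comparable.

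\medskip\noindent\emph{Step 1: a path of linear designs.}
Consider the following conditions on a matrix $A$ and a symmetric matrix $P$:
\begin{equation}\label{eq:cond}
K-\tfrac12(A+A^\top)\succeq\alpha'I_6,\qquad P\succ0,\qquad PA+A^\top P\succ0 .
\end{equation}
Let $\mu=k_d/J_M-\alpha'$, which is positive because $\aG\le k_d/J_M$. The four pairs
\[
(A_1,P_1),\qquad(\mu I_6,P_1),\qquad(\mu I_6,P_0),\qquad(A_0,P_0)
\]
satisfy \eqref{eq:cond}. For the first, use Lemma~\ref{lem:matrix} and $\aS>\alpha'$. For the middle two, use $K\succeq(k_d/J_M)I_6$. For the last, $K-A_0=\diag\big(\frac{k_d}{2m}I_3,(k_d-\kappa)\bI^{-1}\big)$, and $A_0,P_0$ are commuting positive definite matrices.

Consecutive pairs differ in one entry only, and \eqref{eq:cond} is convex in each entry separately. Hence \eqref{eq:cond} holds on the polygonal path through the four pairs. Parametrize this path smoothly, pausing at its corners, as $(A(\sigma),P(\sigma))$, $\sigma\in\mathbb R$, with value $(A_1,P_1)$ for $\sigma\le0$ and $(A_0,P_0)$ for $\sigma\ge1$. The matrices and their $\sigma$-derivatives are bounded. By compactness there is $c_0>0$ such that, for all $\sigma$ and $y$,
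\begin{equation}\label{eq:c0}
y\cdot P(\sigma)y\ge c_0|y|^2,\qquad y\cdot P(\sigma)A(\sigma)y\ge c_0|y|^2 .
\end{equation}

\medskip\noindent\emph{Step 2: following the path on a logarithmic scale.}
For small $\theta>0$, the set $\mathcal N=\{q_4>0,\ |y|\le\mathrm e^{-1/\theta}\}$ is a compact neighborhood of $\one$ inside $\{q_4>\frac12\}$. On $\mathcal N$ put $\sigma=2+\theta\ln|y|$ and
\[
X=-J^{-1/2}A(\sigma)y,\qquad U=U_0+y\cdot\big(P(\sigma)-P_0\big)y .
\]
Outside $\mathcal N$ put $(X,U)=(X_0,U_0)$. The definitions join smoothly because the path is constant for $\sigma\ge1$. They are smooth at $y=0$ because $(A,P)=(A_1,P_1)$ on the \emph{core} $|y|\le\mathrm e^{-2/\theta}$. The law equals \eqref{eq:explicit} outside the compact set $\mathcal N$. It therefore has regular growth, and Lemma~\ref{lem:jump} applies.

In the next estimates the implied constants do not depend on $\theta$. On $\mathcal N$ we have $|y|\le\theta$ and $|\partial\sigma/\partial y|=\theta/|y|$. Hence
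\[
\frac{\partial}{\partial y}\big(A(\sigma)y\big)=A(\sigma)+O(\theta),\qquad
\frac{\partial U}{\partial y}=2P(\sigma)y+O(\theta|y|),\qquad [s,X]=O(|y||w|).
\]
With \eqref{eq:coord} and $k_d|s|^2=w\cdot Kw$, this gives
\begin{equation}\label{eq:expand}
\begin{split}
Q(s)&=w\cdot\big(K-A(\sigma)\big)w+O(\theta)|w|^2,\\
\nabla U\cdot X&=-2\,y\cdot P(\sigma)A(\sigma)y+O(\theta)|y|^2,\\
U&=y\cdot P(\sigma)y+O(|y|^4).
\end{split}
\end{equation}
On the core the $\sigma$-derivatives vanish, so there $O(\theta)$ can be replaced by $O(|y|)$. By \eqref{eq:cond}, \eqref{eq:c0} and \eqref{eq:expand}, we can fix $\theta$ so small that on $\mathcal N$
\begin{equation}\label{eq:inner}
Q(s)\ge\alpha\,s\cdot Js,\qquad U\ge\tfrac12c_0|y|^2,\qquad\nabla U\cdot X\le-c_0|y|^2 .
\end{equation}

\medskip\noindent\emph{Step 3: three differential inequalities.}
From now on, constants depend only on $J,k_p,k_d,\alpha$. By \eqref{eq:size}, \eqref{eq:expand} and \eqref{eq:inner}, $U$ is comparable to $e^2$ on $\mathcal C$, and $|X|$ is at most a constant times $e$. The argument for \eqref{eq:sandwich} then shows that $V$ is comparable to $\|\bx\|^2$. We claim that there are $c,C>0$ such that, between switches,
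\begin{equation}\label{eq:three}
\text{(a) }\dot V\le-2cV,\qquad\text{(b) }\dot V\le-2\alpha V+C,\qquad\text{(c) }\dot V\le-2\aS V+CV^{3/2}.
\end{equation}
By \eqref{eq:id}, \eqref{eq:outer} and \eqref{eq:inner}, we have $\dot V\le-\alpha\,s\cdot Js+k_p\nabla U\cdot X$ throughout $\mathcal C$.

For (a), inequalities \eqref{eq:U0} and \eqref{eq:inner} give $\nabla U\cdot X\le-2cU$ for some $c\in(0,\alpha]$.

For (b), outside $\mathcal N$ inequality \eqref{eq:U0} gives $\nabla U\cdot X\le-2\alpha|r|^2/4\le-2\alpha(U-12)$. On $\mathcal N$, the function $U$ is bounded and $\nabla U\cdot X\le0$.

For (c), choose $v_0>0$ such that $V\le v_0$ places $\hq$ in the core. There Lemma~\ref{lem:matrix} and \eqref{eq:expand} give
\[
Q(s)=\big(\aS+O(|y|)\big)|w|^2,\qquad\nabla U\cdot X=-2\aS U+O(|y|^3).
\]
Since $|y|$ and $|w|$ are $O(\sqrt V)$, (c) holds for $V\le v_0$ by \eqref{eq:id}. For $V>v_0$ it follows from (a) once $C\ge2\aS/\sqrt{v_0}$.

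\medskip\noindent\emph{Step 4: integration.}
Switches only decrease $V$. So the solution exists for all time, and \eqref{eq:three} can be integrated across switches. For any $t_1\ge t_0$, (a) gives $\int_{t_1}^\infty\sqrt V\,\mathrm dt\le\sqrt{V(t_1)}/c$. Then (c) gives
\begin{equation}\label{eq:tail}
V(t)\le V(t_1)\exp\Big(\frac Cc\sqrt{V(t_1)}\Big)\mathrm e^{-2\aS(t-t_1)},\qquad t\ge t_1 .
\end{equation}
Let $V_*=1+C/(2\alpha)$, let $C_*=V_*\exp(C\sqrt{V_*}/c)$, and let $\beta$ be either $\alpha$ or $\aS$. We claim that
\begin{equation}\label{eq:final}
V(t)\le C_*\max\{1,V(t_0)\}^{\beta/\alpha-1}\,V(t_0)\,\mathrm e^{-2\beta(t-t_0)} .
\end{equation}
If $V(t_0)\le1$, this follows from \eqref{eq:tail} with $t_1=t_0$. Otherwise take $t_1=t_0+\ln V(t_0)/(2\alpha)$. For $t\in[t_0,t_1]$, (b) gives
\[
V(t)\le\mathrm e^{2\alpha(t_1-t)}+\frac C{2\alpha}\le V_*\mathrm e^{2\alpha(t_1-t)}.
\]
In particular $V(t_1)\le V_*$, so \eqref{eq:tail} gives $V(t)\le C_*\mathrm e^{-2\aS(t-t_1)}$ for $t\ge t_1$. Since $\alpha\le\beta\le\aS$, in both ranges $V(t)\le C_*\mathrm e^{-2\beta(t-t_1)}$, which is \eqref{eq:final}.

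Because $V$ is comparable to $\|\bx\|^2$, the choices $\beta=\alpha$ and $\beta=\aS$ give \eqref{eq:glob} and \eqref{eq:semi}.
\end{proof}

\subsection{Optimality of the Rates}

Each term in $\aG$ reflects a separate obstruction. The first is the contraction of phase volume near the target. The second is the contraction of translational phase volume far from it. The third is the slow decay of a fast spin about the major axis.

\begin{theorem}[Main result 3: optimality]\label{thm:conv}
Consider any PD+ law with damping gain $k_d$.
\begin{enumerate}
\item[(i)] For every reference, every local rate is at most $\aS$.
\item[(ii)] If the law has regular growth and the reference is at rest, every global rate is at most $\aG$.
\end{enumerate}
Consequently, $\aS$ is the largest semi-global rate of PD+ laws, for each reference. Among PD+ laws of regular growth, $\aG$ is the supremum of the global rates valid for all references.
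\end{theorem}

\begin{proof}
Assume \eqref{eq:est}, and take $t_0=0$ and $h(0)=1$.

(i) By \eqref{eq:est}, $\bx=0$ is a solution, and solutions that start close enough to it never switch. In the coordinates $(z,\xi)$ with $z=(r,2\bq)$, the linearization of the closed loop along $\bx=0$ is
\[
\dot z=\xi,\qquad\dot\xi=H(t)z-J^{-1}\big(k_dI_6+G(t)\big)\xi
\]
for some continuous matrix $H$. Since $J^{-1}$ is symmetric and $G$ is skew-symmetric, $\tr(J^{-1}G)=0$. By Liouville's formula, the $12\times12$ transition matrix satisfies $\det\Phi(t)=\mathrm e^{-12\aS t}$. It is also the derivative of the flow at the origin, so \eqref{eq:est} implies $\|\Phi(t)\|\le M'\mathrm e^{-\alpha t}$ for some $M'$. Thus $\mathrm e^{-\aS t}\le M'\mathrm e^{-\alpha t}$ for all $t$, and $\alpha\le\aS$.

(ii) By (i), it remains to prove $\alpha\le k_d/(2m)$ and $\alpha\le k_d/\bI_M$. Fix $T>0$. Below, $C_T$ denotes constants independent of the size $\rho$ of the initial error.

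With the reference at rest, $\dot p=qvq^\star$ and $m\ddot p=-k_d\dot p+q\varphi_fq^\star$. Let $\Psi$ be the time-$T$ flow of
\[
m\ddot p=-k_d\dot p+F(t,p).
\]
It is a diffeomorphism of $\mathbb R^6$ that multiplies volumes by $\mathrm e^{-3k_dT/m}$. Start the closed loop from $q=1$, $\omega=0$ and $(p,\dot p)$ in the ellipsoid $\mathcal E_\rho=\{|p|^2/4+|\dot p|^2\le\rho^2\}$. By regular growth and Gronwall's inequality, $(p,\dot p)(T)$ differs from $\Psi(p(0),\dot p(0))$ by an amount bounded independently of the initial state. Hence \eqref{eq:est} gives $\Psi(\mathcal E_\rho)\subset\mathcal E_{\rho'}$ with $\rho'=M\mathrm e^{-\alpha T}\rho+C_T$. Comparing volumes,
\[
\mathrm e^{-k_dT/(2m)}\rho\le M\mathrm e^{-\alpha T}\rho+C_T .
\]
Letting $\rho\to\infty$ and then $T\to\infty$ gives $\alpha\le k_d/(2m)$.

Next start from $\hq=\one$ and $v=0$, with $\omega$ of length $\rho$ along a major principal axis. Then $|\omega(t)|\le M\rho$ by \eqref{eq:est}, and
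\[
\bI\dot\omega=-\omega\times\bI\omega-k_d\omega+\varphi_\tau .
\]
In principal axes define
\[
L=|\bI\omega|^2,\qquad S=\bI_M\,\omega\cdot\bI\omega-L=\sum_i\bI_i(\bI_M-\bI_i)\omega_i^2 .
\]
The term $\omega\times\bI\omega$ is orthogonal to $\omega$ and to $\bI\omega$, so it contributes to neither derivative. Thus
\[
\dot S=2\sum_i(\bI_M-\bI_i)\,\omega_i\,(\varphi_{\tau,i}-k_d\omega_i)\le2\bI_MbM\rho .
\]
As $S(0)=0$, we have $S\le C_T\rho$ on $[0,T]$. On that interval,
\[
\dot L=-\frac{2k_d}{\bI_M}(L+S)+2\,\bI\omega\cdot\varphi_\tau\ge-\frac{2k_d}{\bI_M}L-C_T\rho .
\]
Integrating from $L(0)=\bI_M^2\rho^2$ and using \eqref{eq:est},
\[
\bI_M^2\rho^2\mathrm e^{-2k_dT/\bI_M}-C_T\rho\le L(T)\le\bI_M^2M^2\rho^2\mathrm e^{-2\alpha T}.
\]
Letting $\rho\to\infty$ and then $T\to\infty$ gives $\alpha\le k_d/\bI_M$.

The final assertions follow by combining (i) and (ii) with Theorem~\ref{thm:opt}.
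\end{proof}

\begin{remark}
We always have $\alpha_0\ge\aG/3$. If $2m\ge3\bI_M$, then $\alpha_0=\aG=k_d/(2m)$, so the closed-form law attains the supremum. We do not claim that it is attained for every body.
\end{remark}

\begin{remark}
The core in the proof of Theorem~\ref{thm:opt} can be very small, and $M$ correspondingly large. That theorem identifies the limit of the PD+ structure. The law \eqref{eq:explicit}, whose constants are explicit, is the one suited to implementation.
\end{remark}

\section{Robustness analysis}\label{sec:robust}

In this section an external force and torque $d_{\mathrm e}(t)\in\mathbb R^6$ act on the body, and the controller receives $\xi+n(t)$ in place of $\xi$. The pose is still measured exactly. A law that cancels the gyroscopic terms multiplies $n$ by the velocity of the body. A PD+ law multiplies it only by $k_d$, which leads to the following uniform estimate.

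\begin{theorem}[Main result 4: global ISS]\label{thm:iss}
Let $d_{\mathrm e}$ and $n$ be measurable and locally bounded. Under the controller of Theorem~\ref{thm:ges}, for every reference and every initial state, the solution exists for all $t\ge t_0$ and
\[
\|\bx(t)\|\le M_0\mathrm e^{-\alpha_0(t-t_0)}\|\bx(t_0)\|+\frac1{\alpha_0\sqrt{2c_1J_m}}\ \sup_{t_0\le t'\le t}\big|d_{\mathrm e}(t')-k_dn(t')\big| .
\]
The controller of Theorem~\ref{thm:opt} satisfies an estimate of the same form, with a rate and constants that depend only on $J,k_p,k_d,\alpha$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:id} applies with $d=d_{\mathrm e}-k_dn$. Since $|s|\le\sqrt{2V/J_m}$, almost everywhere
\[
\dot V\le-2\alpha_0V+\sqrt{2V/J_m}\,|d| .
\]
The rule \eqref{eq:rule} does not use the velocity, so switches still decrease $V$ by Lemma~\ref{lem:jump}. Integrating the resulting inequality for $\sqrt{V+\varsigma}$ and letting $\varsigma\downarrow0$, we obtain
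\[
\sqrt{V(t)}\le\mathrm e^{-\alpha_0(t-t_0)}\sqrt{V(t_0)}+\frac1{\sqrt{2J_m}}\int_{t_0}^t\mathrm e^{-\alpha_0(t-t')}|d(t')|\,\mathrm dt' .
\]
Now \eqref{eq:sandwich} gives the estimate, and Lemma~\ref{lem:jump} gives existence for all time. For the controller of Theorem~\ref{thm:opt}, repeat the argument with (a) of \eqref{eq:three}.
\end{proof}

\section{Results}\label{sec:results}

We evaluate \eqref{eq:rates} for the MarCO CubeSat and the Apollo Command/Service Module, with the masses, inertia matrices and gains of \cite{Z}, in SI units. The numbers come from the formulas and involve no simulation.

\begin{center}
\begin{tabular}{lcccccc}
\toprule
 & $m$ & $\bI_M$ & $k_d$ & $\alpha_0$ & $\aG$ & $\aS$\\
\midrule
MarCO & $13.5$ & $0.051$ & $0.3$ & $1.11\times10^{-2}$ & $1.11\times10^{-2}$ & $1.58$\\
Apollo & $30322.9$ & $1.13\times10^5$ & $100$ & $2.95\times10^{-4}$ & $8.85\times10^{-4}$ & $1.15\times10^{-3}$\\
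\bottomrule
\end{tabular}
\end{center}

For MarCO with $k_p=0.2$, $R=2.5$ and a reference at rest, the rate formula of \cite{Z} gives about $2.2\times10^{-5}\,\mathrm s^{-1}$. If the reference spins at $1$ rad/s, Proposition~\ref{prop:old} shows that the true rate of that law is below $4.2\times10^{-5}\,\mathrm s^{-1}$. With the same $k_p$ and $k_d$, the law \eqref{eq:explicit} has rate $1.11\times10^{-2}\,\mathrm s^{-1}$ and $M_0\approx76$ for all initial states and references. This rate equals $\aG$.

For Apollo, $\aG$ is set by spin about the major axis. Theorem~\ref{thm:opt} gives global rates arbitrarily close to three times $\alpha_0$.

\section{Conclusions}\label{sec:concl}

For a fully actuated rigid body with known mass and inertia, a dual quaternion PD+ law with one sign variable achieves global exponential tracking for all positive gains. Its constants, and its ISS gain for force, torque and velocity errors, are the same for every reference with $C^1$ velocity. For a fixed damping gain, the largest semi-global rate of PD+ laws is $k_d\tr(J^{-1})/12$. Under regular growth, the supremum of the global rates is the smallest of this number, $k_d/(2m)$ and $k_d/\bI_M$. It remains open whether PD+ laws without regular growth can have larger global rates, and how small the overshoot can be at the optimal rate. Pose measurement errors and actuator limits are not treated here.

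\end{document}
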